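# SPLITTING TWO PSEUDOMONOTONE MAPPINGS IN BANACH SPACES: SPLIT EQUALITY PROBLEMS WITHOUT CONSISTENCY AND A CHARACTERIZATION OF SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality obtained by coupling two bounded, uniformly continuous pseudomonotone mappings, defined on weakly compact convex sets, through a feasible constraint $Tx=Su$ in a Banach space $E_3$. The two individual problems need not have matching solutions, and the coupled mapping need not be pseudomonotone. We give a splitting method that evaluates the mappings and solves exact subproblems for one mapping at a time. If $E_3$ is superreflexive, it reaches infeasibility $\varepsilon$ and gap $\delta$ after $O(\varepsilon^{-p}+\log(1/\tau))$ such calls. Here $p$ depends only on $E_3$, and $\tau\le\delta/10$ is a distance over which the mappings vary by at most $\delta/10$. If $E_3$ is not superreflexive, every deterministic method needs $\Omega(1/\tau)$ calls in the worst case, already for fixed $\varepsilon$ and $\delta$.

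**Keywords:** Pseudomonotone mapping, split equality, splitting method, superreflexive space, variational inequality.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Banach space $E_1$. A mapping $A\colon C\to E_1^*$ is *pseudomonotone* if
$$\langle Ax,w-x\rangle\ge0\implies\langle Aw,w-x\rangle\ge0\qquad(x,w\in C).$$
We write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,w-x\rangle\ge0$ for every $w\in C$.

Take a second mapping $B\colon D\subset E_2\to E_2^*$ and bounded linear mappings $T\colon E_1\to E_3$, $S\colon E_2\to E_3$. The split equality variational inequality problem, which grew out of [7, 16], asks for
$$(x,u)\in VI(C,A)\times VI(D,B)\quad\text{with}\quad Tx=Su.\tag{1.1}$$
Kwelegano, Zegeye and Boikanyo [13], and Boikanyo and Zegeye [6], treated (1.1) for uniformly continuous, sequentially weakly continuous pseudomonotone mappings.

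In 2023, Belay, Zegeye and Boikanyo [5] added $f,g$-fixed point constraints and proposed a Bregman method for reflexive spaces. Two hypotheses limit their theorem. First, their condition (A2) requires the strong convexity constant of $f$ to be at least the Lipschitz constant of $\nabla f$. The Bregman distance is then a multiple of $\|x-y\|^2$, which gives the parallelogram law. Thus $E_1$, and likewise $E_2$, must be a Hilbert space.

Second, (1.1) must be solvable, so two independently posed problems must happen to have matching solutions. Without this consistency assumption, the natural problem is the coupled one. Put $Z=\{(w,v)\in C\times D:Tw=Sv\}$ and find $(x,u)\in Z$ such that
$$\langle Ax,w-x\rangle+\langle Bu,v-u\rangle\ge0\quad\text{for all }(w,v)\in Z.\tag{1.2}$$
Every solution of (1.1) solves (1.2). For $C=D$ and $T=S=I$, problem (1.2) is the variational inequality for $A+B$.

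For monotone mappings, such problems can be split by the method of Lions and Mercier [15] in Hilbert spaces, and by that of Combettes and Nguyen [8] in reflexive spaces. Pseudomonotonicity, however, is not preserved by sums. On $[-1,1]$, the mappings $Ax=(2-x)/3$ and $Bx=-2/3$ are pseudomonotone, while their sum has three isolated solutions and no Minty solution. Methods based on the Minty condition, including the polynomial-time algorithm of Anagnostides, Farina, Sandholm and Zhang [3], therefore give no guarantee. Even adding a multiple of the identity can destroy pseudomonotonicity [19]. Recent splitting methods for nonmonotone sums use other structure, such as semimonotonicity [2] or monotonicity of pairs [14].

**Question 1.1.** *In which Banach spaces can (1.2) be solved efficiently by working with one pseudomonotone mapping at a time?*

We answer this for bounded, uniformly continuous mappings on weakly compact convex sets with $Z\ne\emptyset$. We count evaluations and exact subproblems involving a single mapping. Only the geometry of $E_3$ matters. If $E_3$ is superreflexive, the cost is polynomial in the inverse feasibility tolerance, plus a logarithm of the continuity scale (Theorem 3.5). Otherwise the logarithm must be replaced by at least a linear function (Theorem 5.2). No Lipschitz condition, strong pseudomonotonicity, weak continuity or constraint qualification is needed.

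Several ingredients have precedents. Replacing a proximal penalty by a constraint is the idea of the ball-proximal method [10]. Lemma 2.7(b) is an analogue of the compensated law of demand; see [12]. Searching over a division between two agents goes back to Negishi [17], and repeated bisection between nearby trajectories is the straddle technique of [4].

## 2. Preliminaries

**Lemma 2.1.** (See [20].) *Let $K$ be a nonempty, weakly compact and convex subset of a Banach space, and let $A$ be continuous and pseudomonotone on $K$. Then $VI(K,A)$ is nonempty, weakly compact and convex. It equals $\{x\in K:\langle Aw,w-x\rangle\ge0\text{ for all }w\in K\}$.*

For a differentiable convex function $\Psi$ on $E^*$, let
$$V_\Psi(f,g)=\Psi(f)-\Psi(g)-\langle f-g,\nabla\Psi(g)\rangle.$$
For $\Psi=\frac12\|\cdot\|^2$ we write $V$ for this Bregman distance and $j$ for the gradient.

**Lemma 2.2.** *A superreflexive space $E$ has an equivalent norm, and constants $q\ge2$ and $c\in(0,1]$, such that for $f,g\in E^*$ with $\|f\|,\|g\|\le R$ and for $0\le t\le\frac12$,*
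$$V(f,g)\ge cR^{2-q}\|f-g\|^q,\qquad \|jf-jg\|\le c^{-1}R^{1-1/q}\|f-g\|^{1/q},\tag{2.1}$$
$$\|(1-t)f+tg\|^2\le(1-t)\|f\|^2+t\|g\|^2-ctR^{2-q}\|f-g\|^q.\tag{2.2}$$

Indeed, Pisier's theorem [18] and averaging of norms [9, Chapter IV] give a norm whose moduli of convexity and smoothness are both of power type. The estimates (2.1) are standard for such norms [1, Section 1.6]. After decreasing $c$, (2.2) follows by expanding $(1-t)V(f,k)+tV(g,k)$ at $k=(1-t)f+tg$.

**Lemma 2.3.** (James [11].) *If $E$ is not superreflexive, then for every $N$ there are $z_1,\dots,z_N\in E$ and $\phi_1,\dots,\phi_N\in E^*$ of norm at most one such that $\phi_k(z_i)=\frac12$ for $k\le i$ and $\phi_k(z_i)=0$ for $k>i$.*

In the rest of this section, $E$ carries the norm of Lemma 2.2, $C\subset E_1$ is nonempty, weakly compact and convex, and $A$ is continuous and pseudomonotone on $C$. We fix a bounded linear $T\colon E_1\to E$ and a number $\kappa>0$.

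**Definition 2.4.** A *state* is a triple $(x,f,s)\in C\times E^*\times\mathbb R$ with the following properties, where $\xi=Tx$.

- (S1) $\langle f,Tw-\xi\rangle\le0$ for all $w\in VI(C,A)$.
- (S2) If $w\in C$ and $\langle f,Tw-\xi\rangle>0$, then $\langle Ax,w-x\rangle\ge0$.
- (S3) If $s>0$, then $x\in VI(C,A)$.
- (S4) If $s<0$, then $\langle f,Tw-\xi\rangle\le0$ for all $w\in C$.

Its *position* is $y=\xi+\kappa jf$ and its *energy* is $e=s+\frac\kappa2\|f\|^2$.

Property (S2) alone implies that, for $w\in C$,
$$\langle f,Tw-\xi\rangle>0\ge\langle Ax,w-x\rangle\implies x\in VI(C,A).\tag{2.3}$$
To see this, apply (S2) to $(1-t)w+tw'$, with $w'\in C$ arbitrary and $t>0$ small.

**Lemma 2.5.** *For any two states, at least one of the numbers*
$$\langle f,\xi'-\xi\rangle+s-s',\qquad\langle f',\xi-\xi'\rangle+s'-s$$
*is nonpositive.*

*Proof.* Suppose both are positive, and assume by symmetry that $s'\ge s$. Then $\langle f,\xi'-\xi\rangle>0$. Hence $s\ge0$ by (S4), $x'\notin VI(C,A)$ by (S1), and $s'\le0$ by (S3). So $s=s'=0$ and $\langle f',\xi-\xi'\rangle>0$. By (S2) and pseudomonotonicity, $\langle Ax',x-x'\rangle\le0$. Now (2.3) gives $x'\in VI(C,A)$, a contradiction. □

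For $(y,e)\in E\times\mathbb R$, put
$$\Psi_{y,e}(g)=\tfrac\kappa2\|g\|^2-\langle g,y\rangle+e\qquad(g\in E^*).$$
Call $\Psi$ *admissible* if $\Psi=\Psi_{y,e}+P$ with $P$ convex and continuously differentiable. A state *fits* $\Psi$ if
$$\xi=-\nabla\Psi(f),\qquad s=\langle f,\xi\rangle+\Psi(f).\tag{2.4}$$
In particular, a state fits $\Psi_{y,e}$ exactly when it has position $y$ and energy $e$.

**Lemma 2.6.** *Let $\Psi$ be admissible. Define*
$$\varphi(\xi)=\sup_{g\in E^*}\{-\langle g,\xi\rangle-\Psi(g)\},\qquad K=\big\{w\in C:\varphi(Tw)\le\max\{0,\min_C\varphi\circ T\}\big\}.$$
*If $x$ minimizes $\varphi\circ T$ over $VI(K,A)$, then $(x,-\nabla\varphi(Tx),-\varphi(Tx))$ is a state that fits $\Psi$.*

*Proof.* The function $\Psi$ is strictly convex and grows at least quadratically. Hence $\varphi$ is continuous, convex and Gâteaux differentiable, and Fenchel duality gives (2.4). The minimizers exist by Lemma 2.1 and weak compactness.

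Write $w_t=x+t(w-x)$ for $w\in C$. If $\langle f,Tw-\xi\rangle>0$, then $\varphi(Tw_t)<\varphi(\xi)$ for small $t>0$. So $w_t\in K$, which proves (S2). If $s>0$, then $w_t\in K$ for every $w$ and small $t$, which proves (S3). If $s<0$, then $x$ minimizes $\varphi\circ T$ on $C$, which proves (S4).

Finally, suppose that $w\in VI(C,A)$ violates (S1). By Lemma 2.1 and (2.3), $x\in VI(C,A)$. For small $t>0$, the point $w_t$ then lies in $K\cap VI(C,A)\subset VI(K,A)$ and has a smaller value of $\varphi\circ T$. This contradicts the choice of $x$. □

**Lemma 2.7.** *Let $(x,f,s)$ and $(x',f',s')$ be states fitting admissible functions $\Psi$ and $\Psi'$.*

(a) *We have*
$$\kappa\min\{V(f,f'),V(f',f)\}\le\max_{g\in\{f,f'\}}|\Psi(g)-\Psi'(g)|.$$
*In particular, $\Psi$ determines $f$, $\xi$ and $s$.*

(b) *If $\Psi=\Psi_{y,e}$ and $\Psi'=\Psi+P$, with $P$ convex and $P(f)\le0$, then*
$$y'=y-\nabla P(f'),\qquad e'=e+\langle f',y'-y\rangle+P(f'),\qquad\kappa V(f',f)+P(f')\le0.$$

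*Proof.* By (2.4), the two numbers in Lemma 2.5 are
$$V_{\Psi'}(f,f')+\Psi(f)-\Psi'(f)\quad\text{and}\quad V_\Psi(f',f)+\Psi'(f')-\Psi(f').$$
Since $V_\Psi,V_{\Psi'}\ge\kappa V$, part (a) follows.

In (b), the two identities restate (2.4). The inequality is trivial if $f'=f$. Otherwise the first number above is positive, so the second is not. □

## 3. Main results

**Condition 3.1.**

- (A1) $C$ and $D$ are weakly compact convex subsets of the unit balls of Banach spaces $E_1$ and $E_2$. Moreover $\|T\|,\|S\|\le1$ and $Z\ne\emptyset$.
- (A2) $A\colon C\to E_1^*$ and $B\colon D\to E_2^*$ are continuous and pseudomonotone, with values of norm at most one.
- (A3) Numbers $\varepsilon,\delta\in(0,1)$ and $\tau\in(0,\delta/10]$ are given. Each of $A$ and $B$ changes by at most $\delta/10$ between points at distance at most $\tau$.

After scaling, this covers all uniformly continuous pseudomonotone mappings on bounded closed convex subsets of reflexive spaces, provided $Z\ne\emptyset$.

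**Definition 3.2.** A pair $(x,u)\in C\times D$ is an *$(\varepsilon,\delta)$-solution* if $\|Tx-Su\|\le\varepsilon$ and
$$\langle Ax,x-w\rangle+\langle Bu,u-v\rangle\le\delta\quad\text{for all }(w,v)\in Z.$$
A *call* to $A$ is one of the following:

- an evaluation of $A$ at a point of $C$;
- a subproblem, in which a nonempty closed convex $K\subset C$ and a continuous convex function are supplied, and some minimizer of that function over $VI(K,A)$ is returned.

Calls to $B$ are defined in the same way. A *method* knows all the data except $A$ and $B$, which it accesses only through calls. Other computations, including linear optimization over $Z$, are not counted.

A subproblem selects a best solution of a single pseudomonotone variational inequality, as the limit of a Halpern iteration does. It plays the role of the resolvent in monotone splitting.

Assume in this section that $E=E_3$ is superreflexive. Give it the norm of Lemma 2.2, scaled so as not to exceed the original norm. This changes $\varepsilon$ only by a constant factor. Let $0<\kappa\le\frac12$. A quantity is called *polynomial* if it is at most $\kappa^{-p}$ for some $p$ depending only on $E$. The constants $c_0,c_1,\dots$ also depend only on $E$.

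Write $(C_1,T_1,A_1)=(C,T,A)$ and $(C_2,T_2,A_2)=(D,S,B)$. A *configuration* is a tuple
$$X=(y_1,e_1,y_2,e_2,b,W)\in(E\times\mathbb R)^2\times E^*\times\mathbb R,$$
measured in the maximum norm. By Lemma 2.6, two calls produce states $(x_i,f_i,s_i)$ of $A_i$ with positions $y_i$ and energies $e_i$. Put
$$\xi_i=T_ix_i,\qquad F=f_1+f_2,\qquad r=F-b,\qquad U=\|r\|^2+\|b\|^2.$$

The algorithm lowers the total energy, recorded by $W$, while it makes $F$ small compared with $1/\kappa$. The vector $b$ is a running average of $r$. If the two differ, uniform convexity decreases $U$. If they agree and are large, the positions drift in a persistent direction, which boundedness forbids.

Let $[t]=\min\{1,\max\{0,t\}\}$ and $\ell(R)=\lceil c_0R^{q+2}\rceil$. Set
$$R_0=3/\kappa,\qquad\ell_0=\ell(R_0),\qquad\ell_1=\ell(6),\qquad W_*=32+72\ell_1,\qquad M=W_*+2R_0^2\ell_0,$$
$$\theta=c\kappa(\kappa/8)^{q-2},\qquad m=\lceil M/\theta\rceil,\qquad\bar\ell=\ell_0+m\ell_1,\qquad L=18\bar\ell/\kappa^2+2M+2.$$
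The step size $h$ is the reciprocal of an integer and satisfies $2hR_0^2\le1$. Both $c_0$ and $h$ are fixed in Lemma 3.4. Note that $W_*$ depends only on $E$.

**Algorithm A.**

**Initialization:** Given $a\in[-L,L]$, let $X_0=(0,\frac M2+a,0,\frac M2-a,0,M)$.

**Relaxation step:** Put $\chi=[\langle F,jr\rangle]\,[W-30]$. For $i=1,2$, find a state $(x_i',f_i',s_i')$ of $A_i$ that fits
$$g\mapsto\Psi_{y_i,e_i}(g)+\frac{h\chi}{8}\Big(\|r+4(g-f_i)\|^2-\|r\|^2\Big).$$
Replace $(y_i,e_i)$ by its position and energy. With $\tilde r=f_1'+f_2'-b$, set
$$b'=(1-h)b+h\tilde r,\qquad W'=W-h\chi\langle F,jr\rangle.$$

**Concession step:** Subtract $\theta[W-W_*]$ from both $e_1$ and $W$.

**Schedule:** Perform a block of $\ell_0/h$ relaxation steps. Then repeat $m$ times: one concession step, followed by a block of $\ell_1/h$ relaxation steps.

There are $N=\bar\ell/h+m$ steps. Denote the corresponding maps on configurations by $\Phi_0,\dots,\Phi_{N-1}$. They are well defined by Lemma 2.7(a).

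For a relaxation step, put $r_i=r+4(f_i'-f_i)$. Lemma 2.7(b) and the update of $b$ give
$$\|r_i\|\le\|r\|,\qquad y_i'=y_i-h\chi\,jr_i,\qquad\tilde r=\frac r2+\frac{r_1+r_2}4,\qquad r'=(1-h)\tilde r+hb.\tag{3.1}$$
When $\chi=0$, the first relation holds because $f_i'=f_i$.

**Lemma 3.3.** *Let $\mathcal D=\{X:\|y_1\|,\|y_2\|\le8,\ \|b\|\le4/\kappa\}$. At distances at most one in $\mathcal D$, the quantities $f_i,\xi_i,s_i$ and the maps $\Phi_n$ are Hölder continuous. The constant is polynomial, and the exponent depends only on $E$.*

*Proof.* On $\mathcal D$ we have $\|f_i\|=\|y_i-\xi_i\|/\kappa\le9/\kappa$. Lemma 2.7(a) and (2.1) give the assertion for $f_i$, and hence for $\xi_i,s_i,r$ and $\chi$.

By (3.1), $\|f_i'\|\le20/\kappa$. On the ball of this radius, the functions used in a relaxation step depend Hölder continuously on $X$ in the supremum norm. A second application of Lemma 2.7(a) gives the assertion for $f_i'$. The formulas of Lemma 2.7(b) complete the proof. □

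A *run* is a sequence $X_0,\dots,X_N$, initialized as in Algorithm A, such that $\|X_{n+1}-\Phi_n(X_n)\|\le\zeta$ for all $n$. We call the passage from $\Phi_n(X_n)$ to $X_{n+1}$ a *jump*.

**Lemma 3.4.** *Under Condition 3.1, one can choose $c_0$, $h$ and $\zeta$, with $1/h$ and $1/\zeta$ polynomial, so that every run stays in $\mathcal D$ and its final states have the following properties.*

(a) *$\|f_i\|\le6/\kappa$.*

(b) *For each $z\in E$ with $\|z\|\le1$, there is $i\in\{1,2\}$ such that $s_i\ge1$ or $\langle f_i,z-\xi_i\rangle\ge2$.*

(c) *If $s_1,s_2\ge-1$, then $\|\xi_1-\xi_2\|\le c_1\sqrt\kappa$.*

(d)* If $a=L$, then $s_2<0$. If $a=-L$, then $s_1<0$.*

*Proof.* Put $\eta=\kappa/100$. We prove by induction along the run that
$$\sqrt U\le R_0,\qquad\|y_1-y_2\|\le1.\tag{3.2}$$
Initially $\sqrt U\le2/\kappa$ and $y_1=y_2$. Steps 1–4 concern an initial part of the run whose steps all start at configurations satisfying (3.2).

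*Step 1. Boundedness.* Let $d_i=y_i-\xi_i=\kappa jf_i$. Then $\|d_1-d_2\|\le3$, so
$$\kappa\langle F,d_1\rangle\ge\|d_1\|^2+\|d_2\|^2-3\|d_2\|\ge\|d_1\|^2-\tfrac94.$$
Since $\kappa\|F\|\le\kappa\sqrt{2U}\le3\sqrt2$, we obtain $\|d_1\|\le6$. The same holds for $d_2$. Thus
$$\|f_i\|\le6/\kappa,\qquad\|y_i\|\le7.\tag{3.3}$$
For $\zeta\le\frac12$, the next configuration lies in $\mathcal D$ both before and after the jump.

Once $h$ is fixed, Lemma 3.3 lets us choose $\zeta$ so that each jump changes each of
$$y_i,\quad e_i,\quad W,\quad U,\quad\sqrt U,\quad\langle b,y_1\rangle$$
by at most $\eta/N$. If $1/h$ is polynomial, so is $1/\zeta$.

*Step 2. Choice of $h$.* For a relaxation step, let $\omega=\max_i\|r_i-r\|$. If $\sqrt U\le R$, then (3.1) and (2.2) give
$$U'\le U-\tfrac c2R^{2-q}\big(\omega^q+h\|\tilde r-b\|^q\big).\tag{3.4}$$

In a concession step, Lemma 2.7(b) with constant $P$ gives $\kappa V(f_1',f_1)\le\theta$. Both functionals have norm at most $8/\kappa$, so $\|f_1'-f_1\|\le1$ by (2.1). Hence $\sqrt U$ increases by at most one.

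Summing (3.4) with $R=R_0$ now bounds $\sum\omega^q$ by a polynomial quantity that does not depend on $h$. By Hölder's inequality,
$$h\sum\omega^{1/q}\le\bar\ell^{\,1-1/q^2}\Big(h\sum\omega^q\Big)^{1/q^2}.\tag{3.5}$$

By (3.1), (2.1) and the formula for $e'$ in Lemma 2.7(b), each of the errors
$$\|y_i'-y_i+h\chi\,jr\|,\qquad|e_i'-e_i+h\chi\langle f_i,jr\rangle|\tag{3.6}$$
is at most a polynomial quantity times $h\omega^{1/q}$. In view of (3.5), we can choose $h$, with $1/h$ polynomial, so that each error sums to at most $\eta$. Including the jumps, we get
$$\|y_1-y_2\|\le4\eta,\qquad|e_1+e_2-W|\le5\eta.\tag{3.7}$$

*Step 3. The effect of a block.* Let $R\ge6$. Consider a block of $\ell(R)/h$ relaxation steps during which $\sqrt U\le R$ and $W\ge31$. We claim that $U\le16$ at some time in the block. Suppose not.

Call a step *good* if $\omega\le\frac15$ and $\|\tilde r-b\|\le\frac1{10}$. By (3.4), at most $c_2R^q/h$ steps are not good.

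In a good step, $\|r-b\|\le\frac15$, so $U>16$ implies $\|r\|>2.6$. Consequently $\langle b,jr\rangle\ge6$ and $\chi=1$.

Apart from the jumps and the errors (3.6), a step changes $\langle b,y_1\rangle$ by
$$-h\chi\langle b,jr\rangle+h\langle\tilde r-b,y_1'\rangle.$$
This is at most $-h$ in a good step, and at most $h(R^2+16R)$ in any step. The total change over the block is therefore at most $-\ell(R)+c_3R^{q+2}$, where $c_3$ does not depend on $c_0$. For large $c_0$, this contradicts $|\langle b,y_1\rangle|\le7R$.

*Step 4. Completion of the induction.* A relaxation step lowers $W$ by an amount between $0$ and $2hU$. In the first block, $\sqrt U\le2/\kappa+\eta\le R_0$, and so $W\ge31$ by the choice of $M$. By Step 3, this block ends with $\sqrt U\le4+\eta$.

That bound persists until a nonzero concession is made. Such a concession leaves $W\ge W_*$, because $\theta\le1$. In the following block $\sqrt U\le6$, and hence
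$$W\ge W_*-72\ell_1-\eta\ge31.$$
Step 3 restores the bound $\sqrt U\le4+\eta$ by the end of that block. Together with (3.7), this proves (3.2) for the whole run.

*Step 5. The final configuration.* No map $\Phi_n$ increases $W$ or decreases $\min\{W,30\}$. Thus $W\ge30-\eta$ throughout. Since $m\theta\ge M$, not every concession can have size $\theta$. So $W\le W_*+1$ at some time. At the end, therefore,
$$29\le e_1+e_2\le W_*+2,\qquad\|F\|\le\sqrt2\,(4+\eta)\le6.$$

Part (a) is (3.3). For $\|z\|\le1$, (3.3) and (3.7) give
$$\sum_{i=1}^2\big(\langle f_i,z-\xi_i\rangle+2s_i\big)=\langle F,z-y_1\rangle+\langle f_2,y_1-y_2\rangle+2(e_1+e_2)\ge-48-1+58=9.$$
One summand is at least $4$, which proves (b).

If $s_1,s_2\ge-1$, then $\frac\kappa2(\|f_1\|^2+\|f_2\|^2)\le W_*+4$. Part (c) follows from $\xi_i=y_i-\kappa jf_i$ and (3.7).

Finally, by (3.3) and (3.6), each $e_i$ changes over the run by at most $18\bar\ell/\kappa^2+M+2=L-M$. Since $s_i\le e_i$, this proves (d). □

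**Theorem 3.5.** *Let $E_3$ be superreflexive. There are constants $c_*$ and $p$, depending only on $E_3$, and a deterministic method that finds an $(\varepsilon,\delta)$-solution of every problem satisfying Condition 3.1 after at most*
$$c_*\big(\varepsilon^{-p}+\log(1/\tau)\big)$$
*calls to $A$ and $B$.*

*Proof.* Take $\kappa=\min\{\frac12,(\varepsilon/c_1)^2\}$. For $\mathbf x=(x_1,x_2)\in C\times D$ and $t\in[0,1]$, define
$$G(\mathbf x,t)=\max_{(w_1,w_2)\in Z}\big\{t\langle A_1x_1,x_1-w_1\rangle+(1-t)\langle A_2x_2,x_2-w_2\rangle\big\}.$$
This function is convex in $t$, and two evaluations determine $G(\mathbf x,\cdot)$. We need $G(\mathbf x,\frac12)\le\delta/2$. Separating a convex subset of $\mathbb R^2$ from an open quadrant shows that
$$\min_i\langle A_ix_i,x_i-w_i\rangle\le\beta\ \text{ on }Z\implies G(\mathbf x,t)\le\beta\ \text{ for some }t.\tag{3.8}$$

*Step 1. Labels.* Consider the final states of a run, and let $(w_1,w_2)\in Z$. Apply Lemma 3.4(b) to $z=T_1w_1=T_2w_2$. By (S2) or (S3), the resulting index satisfies $\langle A_ix_i,x_i-w_i\rangle\le0$. Hence $G(\mathbf x,t)\le0$ for some $t$.

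If $s_2<0$, then (S4) forces this index to be $1$ for every point of $Z$. In that case $G(\mathbf x,1)\le0$, and (S4) also gives $s_1\ge0$. The case $s_1<0$ is symmetric.

Label the run $+$ if $s_2<0$, and $-$ if $s_1<0$. In the remaining case, label it $+$ if $G(\mathbf x,t)\le0$ for some $t\ge\frac12$, and $-$ otherwise. Then:

- a run labelled $+$ has $s_1\ge0$, and $G(\mathbf x,t)\le0$ for some $t\ge\frac12$;
- a run labelled $-$ has $s_2\ge0$, and $G(\mathbf x,t)\le0$ for some $t\le\frac12$.

*Step 2. Nearby runs with opposite labels.* Label an initial part of a run by completing it without further jumps. This costs $O(N)$ calls. By Lemma 3.3, there is $\zeta'\le\zeta$, with $1/\zeta'$ polynomial, such that $\zeta'$-close configurations in $\mathcal D$ have $\zeta$-close images under every $\Phi_n$.

By Lemma 3.4(d), the choices $a=\pm L$ have opposite labels. Bisection in $a$ gives two initial configurations that are $\zeta'$-close and have opposite labels.

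Suppose that two oppositely labelled partial runs end at $\zeta'$-close configurations $X_n$ and $X_n'$. Every point of the segment from $\Phi_n(X_n)$ to $\Phi_n(X_n')$ is a permitted continuation of the first partial run. After $O(\log(1/\kappa))$ bisections of this segment, we have the same situation at time $n+1$.

We thus reach time $N$ after $O(N^2\log(1/\kappa))$ calls. At that time, a further bisection costs only $O(1)$ calls. By Lemma 3.3, another $O(\log(1/(\kappa\tau)))$ bisections give final states $(x_i,f_i,s_i)$, labelled $+$, and $(x_i',f_i',s_i')$, labelled $-$, such that
$$|s_i-s_i'|\le\tfrac12,\qquad\frac6\kappa\|\xi_i-\xi_i'\|<\frac\tau2,\qquad|\langle f_i,z-\xi_i\rangle-\langle f_i',z-\xi_i'\rangle|\le1\tag{3.9}$$
for $i=1,2$ and all $\|z\|\le1$.

*Step 3. The segment between them.* Let $\mathbf x^\lambda=(1-\lambda)\mathbf x+\lambda\mathbf x'$ for $\lambda\in[0,1]$. By Step 1 and (3.9), all four numbers $s_i,s_i'$ are at least $-\frac12$. Lemma 3.4(c) and convexity give
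$$\|T_1x_1^\lambda-T_2x_2^\lambda\|\le\varepsilon.$$

We claim that for every $\lambda$ there is a $t$ with $G(\mathbf x^\lambda,t)\le\delta/5$. Fix $(w_1,w_2)\in Z$, and take the index $i$ given by Lemma 3.4(b) for the unprimed states.

If $s_i\ge1$, then $s_i'>0$. By (S3) and Lemma 2.1, $x_i^\lambda\in VI(C_i,A_i)$.

Otherwise, put $w=(1-\frac\tau2)x_i^\lambda+\frac\tau2w_i$. By Lemma 3.4(a) and (3.9), both $\langle f_i,T_iw-\xi_i\rangle$ and $\langle f_i',T_iw-\xi_i'\rangle$ are positive. Now (S2) and pseudomonotonicity give
$$\langle A_iw,w-x_i\rangle\ge0,\qquad\langle A_iw,w-x_i'\rangle\ge0.$$
A convex combination yields $\langle A_iw,w_i-x_i^\lambda\rangle\ge0$. Since $\|w-x_i^\lambda\|\le\tau$, condition (A3) gives $\langle A_ix_i^\lambda,x_i^\lambda-w_i\rangle\le\delta/5$. The claim follows from (3.8).

At $\lambda=0$ we may take $t\ge\frac12$, and at $\lambda=1$ we may take $t\le\frac12$. After $O(\log(1/\tau))$ bisections in $\lambda$, we obtain $|\lambda-\lambda'|\le\tau/2$ and $t\ge\frac12\ge t'$ with
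$$G(\mathbf x^\lambda,t)\le\delta/5,\qquad G(\mathbf x^{\lambda'},t')\le\delta/5.$$
By (A3), $G(\mathbf x^\lambda,t')\le\delta/5+\delta/5+\tau\le\delta/2$. Convexity in $t$ gives $G(\mathbf x^\lambda,\frac12)\le\delta/2$. So $\mathbf x^\lambda$ is an $(\varepsilon,\delta)$-solution. Since $N$ is polynomial in $1/\varepsilon$, the stated bound follows. □

## 4. Applications

### 4.1. The sum of two pseudomonotone mappings

**Corollary 4.1.** *Let $C$ be a nonempty, bounded, closed and convex subset of a superreflexive space, for example $L^p$ with $1<p<\infty$. Let $A$ and $B$ be Hölder continuous and pseudomonotone on $C$, with known bounds and Hölder data. Then a point $x\in C$ with*
$$\sup_{w\in C}\langle Ax+Bx,x-w\rangle\le2\delta$$
*can be found with a number of calls polynomial in $1/\delta$.*

*Proof.* After scaling, apply Theorem 3.5 with $D=C$, $T=S=I$ and $\varepsilon=\tau$. Here $1/\tau$ is polynomial in $1/\delta$. Replacing $u$ by $x$ changes the gap by at most $3\delta/10$. □

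### 4.2. Exact solutions

**Corollary 4.2.** *Assume (A1) and (A2), and let $A$ and $B$ be sequentially weakly continuous. Let $(x_n,u_n)$ be $(\varepsilon_n,\delta_n)$-solutions with $\varepsilon_n,\delta_n\to0$. Then this sequence has weakly convergent subsequences, and each of their limits solves (1.2).*

*Proof.* By weak compactness, we may assume $x_n\rightharpoonup x$ and $u_n\rightharpoonup u$. Then $Tx=Su$.

Suppose that $\langle Ax_n,x_n-x\rangle\to-\beta<0$ along a subsequence. For $n$ large and $k$ much larger in this subsequence, $\langle Ax_n,x_k-x_n\rangle>0$. Hence $\langle Ax_k,x_k-x_n\rangle\ge0$. Letting $k\to\infty$ and then $n\to\infty$ gives $-\beta\ge0$, a contradiction.

Thus $\liminf\langle Ax_n,x_n-w\rangle\ge\langle Ax,x-w\rangle$ for every $w\in C$. The same holds for $B$, and (1.2) follows. □

The fixed point sets of [5] can be included by intersecting them with $C$ and $D$, provided they are closed and convex and $Z$ stays nonempty. They then become part of the known constraints.

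## 5. An example in spaces that are not superreflexive

**Example 5.1.** Suppose that $E_3$ is not superreflexive, and fix $N\ge2$. Let $E_1=E_2=\ell_1^N$, with unit vectors $\mathbf e_i$, and let $C=D$ be the probability simplex. Define $T\mathbf e_i=S\mathbf e_i=z_i$, with $z_i$ as in Lemma 2.3. The tail sums $t_k(x)=\sum_{i\ge k}x_i$ satisfy
$$|t_k(x)-t_k(u)|\le2\|Tx-Su\|.\tag{5.1}$$

Put $\Lambda=20\log(2N)$ and $\gamma_k(x)=\exp\big(\Lambda(t_k(x)-\frac1{10})\big)$. Let $k^+(x)$ be the largest $k$ with $\sum_{l\ge k}\gamma_l(x)\ge1$. It exists because $\gamma_1>1$. There is a unique vector
$$\mu(x)=(0,\dots,0,\mu_{k^+},1,\dots,1),\qquad0<\mu_{k^+}\le1,$$
for which the numbers $\pi_k(x)=\mu_k(x)\gamma_k(x)$ sum to one. Any two vectors of this form are comparable coordinatewise. Define
$$A_0x=\sum_k\pi_k(x)\,t_k\in E_1^*.$$

*The mapping $A_0$ is pseudomonotone.* Write $\mu=\mu(x)$, $\mu'=\mu(x')$ and $H_\mu=\sum_k\mu_k\gamma_k$. The function $H_\mu$ is convex, with $H_\mu(x)=1$ and $\nabla H_\mu(x)=\Lambda A_0x$. If $\langle A_0x,x'-x\rangle\ge0$, then $H_\mu(x')\ge1=H_{\mu'}(x')$, so $\mu\ge\mu'$. Hence $H_{\mu'}(x)\le1=H_{\mu'}(x')$, and convexity gives $\langle A_0x',x'-x\rangle\ge0$.

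*The mapping $A_0$ is $2\Lambda$-Lipschitz.* If $\mu\ge\mu'$, then $\pi_k(x)\ge e^{-\Lambda\|x-x'\|}\pi_k(x')$ for every $k$. As both are probability vectors, $\|\pi(x)-\pi(x')\|_1\le2\Lambda\|x-x'\|$.

The coordinates of $A_0x$ lie in $[0,1]$, and
$$(A_0x)_i=0\ \ (i<k^+),\qquad\sum_{i>k^+}x_i<\tfrac1{10},\qquad\langle A_0x,x\rangle\ge\tfrac1{40}.\tag{5.2}$$
For the last inequality, note that the indices with $t_k(x)<\frac1{20}$ have total weight at most $Ne^{-\Lambda/20}=\frac12$.

Reversing the order of the coordinates gives a mapping $B_0$ and an index $k^-(u)$ with
$$(B_0u)_i=0\ \ (i>k^-),\qquad\sum_{i<k^-}u_i<\tfrac1{10},\qquad\langle B_0u,u\rangle\ge\tfrac1{40}.\tag{5.3}$$

Let $\psi$ equal $\frac1{6400}$ on $(-\infty,-\frac3{10}]$, equal $1$ on $[\frac3{10},\infty)$, and be affine in between. For $n\in\{1,\dots,N-1\}$, define
$$A^{(n)}x=\psi\Big(\sum_{i>n}(x_i-\tfrac15)_+-\sum_{i\le n}(x_i-\tfrac15)_+\Big)A_0x,\qquad B=\tfrac1{80}B_0.$$
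Positive scalar factors preserve pseudomonotonicity. So these mappings satisfy (A2), and they are $(2\Lambda+2)$-Lipschitz.

**Theorem 5.2.** *For a Banach space $E_3$, the following are equivalent. Methods are deterministic and must handle all problems satisfying Condition 3.1.*

(i) *$E_3$ is superreflexive.*

(ii) *For some $p$, a method finds $(\varepsilon,\delta)$-solutions with $O(\varepsilon^{-p}+\log(1/\tau))$ calls.*

(iii) *For $\varepsilon=\frac1{20}$ and $\delta=10^{-4}$, a method finds $(\varepsilon,\delta)$-solutions with $o(1/\tau)$ calls as $\tau\to0$.*

*If (i) fails, the worst case for these $\varepsilon$ and $\delta$ requires $\Omega(1/\tau)$ calls.*

*Proof.* Theorem 3.5 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. It remains to prove the last assertion.

In Example 5.1, let $(x,u)$ be a $(\frac1{20},10^{-4})$-solution for $A^{(n)}$ and $B$. Write $k^+=k^+(x)$ and $k^-=k^-(u)$. We show that $n=k^-$.

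By (5.1) and (5.3), $\sum_{i<k^-}x_i<\frac15$. Together with (5.2), this gives
$$\sum_{k^-\le i\le k^+}x_i>\tfrac7{10}.$$
If $k^-<i<k^+$, then testing with $(\mathbf e_i,\mathbf e_i)\in Z$ gives a gap of at least $\frac1{3200}>\delta$. Hence $k^+-k^-\in\{0,1\}$. It follows that the numbers $(x_i-\frac15)_+$ vanish outside $\{k^-,k^+\}$ and have sum at least $\frac3{10}$.

If $n<k^-$, then $A^{(n)}x=A_0x$. Testing with $(\mathbf e_1,\mathbf e_1)$ gives a gap of at least $\frac1{40}-\frac1{80}>\delta$.

If $n\ge k^+$, then $A^{(n)}x=A_0x/6400$. Testing with $(\mathbf e_N,\mathbf e_N)$ gives a gap of at least $\frac1{3200}-\frac1{6400}>\delta$.

Thus $k^-\le n<k^+$, and so $n=k^-$. A correct method must therefore identify $n$.

Since $VI(K,A^{(n)})=VI(K,A_0)$ for every $K$, all subproblems can be answered independently of $n$. At most four coordinates of a point of $C$ exceed $\frac15$. Hence an evaluation has at most five possible answers as $n$ varies, and at least $\log_5(N-1)$ calls are needed.

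Finally, (A3) holds whenever $(2\Lambda+2)\tau\le\delta/10$. For small $\tau$, we may therefore choose $\log N$ of order $1/\tau$. □

## 6. Conclusions

Under Condition 3.1, two pseudomonotone mappings coupled through a superreflexive space can be treated separately, without the consistency assumption of [5, 6, 13]. The cost is polynomial in $1/\varepsilon$ and logarithmic in $1/\tau$, and the existence of such a bound characterizes superreflexivity.

The upper bound counts exact subproblems. It does not bound the work needed inside them, and the exponent $p$ given by the proof is large. We do not know whether, for finite-dimensional $E_3$, the term $\varepsilon^{-p}$ can be replaced by a polynomial in $\dim E_3$ and $\log(1/\varepsilon)$.
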